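# Provable Test-Time Scaling without a Verifier or Likelihood Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated sampling from a large language model (LLM) often produces a correct answer that majority voting then fails to select. Known guarantees for selecting a rare answer rely on a verifier, or assume that correct reasoning is more likely or more reproducible than incorrect reasoning. We determine what token-level coverage alone makes possible. We assume only that step $t$ keeps valid reasoning valid with probability at least $1/C_t$. There may be exponentially many correct responses, and the model may behave arbitrarily after an error.

For sequence-level sampling, the best worst-case accuracy is $1/\lfloor\overline C\rfloor$, where $\overline C=C_1\cdots C_L$. We show that with branching from prefixes it is exactly $1/\underline C$, where
$$\underline C=\lfloor C_1\lfloor C_2\cdots\lfloor C_L\rfloor\cdots\rfloor\rfloor .$$
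Hence an exponentially rare correct answer can be identified without a verifier whenever every step is more likely valid than not.

For irreversible errors and step validity bounded away from one half, our algorithm Tree-Duel uses $\overline C\,\mathrm{polylog}(\overline C)$ rollouts. This is optimal up to logarithms even among algorithms with a perfect verifier. We quantify the additional cost of recoverable errors, which is always polynomial in $\overline C$ and can be at least quartic. Finally, when $K\le\mathrm{polylog}(L)$ error-prone steps occur at unknown positions, the optimal number of rollouts is $(\log L)^{\Theta(K)}$.

## 1 Introduction

A test-time method must generate a correct answer and then recognize it. Repeated sampling keeps improving the first task, while majority voting [Wang et al., 2023] stalls on the second [Brown et al., 2024]. A vote converges to the most frequent answer, so more samples do not help when the correct answer is rare [Bay and Yearick, 2026]. A reward model with mean squared error $\epsilon_{\rm RM}^2$ can help, but the resulting guarantees contain a term $\sqrt{\overline C\epsilon_{\rm RM}^2}$ [Huang et al., 2025; Di et al., 2025]. The sequence-level coverage $\overline C$ can be exponential in the horizon $L$.

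He et al. [2026] recently gave a guarantee that needs no reward model. Their self-consistent confidence-filtered beam search (CF-Beam) samples next tokens at chosen prefixes, and its budget depends on token-level coverage. It requires *prefix competitiveness*: one correct trajectory must be more likely than every other trajectory at every depth, including the other correct ones. They identify this as their main limitation, and leave open how to use the combined mass and shared prefixes of many correct trajectories. The condition can fail simply because a valid step has many phrasings. This suggests two questions.

1. *What accuracy does token-level coverage guarantee by itself, with no verifier and no alignment between likelihood and correctness?*
2. *How much more compute does that accuracy require than Best-of-$N$ with a perfect verifier?*

The difficulty is that intermediate steps cannot be scored. Sampled tokens need never repeat, so one cannot vote on them. The usual value of a prefix is its probability of reaching the correct answer, but that answer is unknown. Our results are as follows.

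- **Exact minimax regret.** The best worst-case pass@$k$ is $\min\{1,k/\lfloor\overline C\rfloor\}$ for sequence-level methods (Theorem 1) and $\min\{1,k/\underline C\}$ with branching (Theorem 2). With 1000 steps and a 1% error rate per step, the first is below $1/23000$ at $k=1$, and the second is $1$.

- **Matching a perfect verifier.** Tree-Duel lets competing answers steer one shared trajectory, using only steps that each of them ranks highly. If $\max_tC_t$ is bounded away from $2$ from below and errors are irreversible, it needs $\widetilde O(\overline C)$ rollouts (Theorem 3).

- **The cost of recoverable errors.** If errors reduce the chance of success by a normalized amount $\lambda$, Tree-Duel needs $\widetilde O(\overline C/\lambda^2)$ rollouts. This dependence on $\lambda$ is optimal. With arbitrary errors the cost is polynomial in $\overline C$, with exponent at least $4$ (Theorems 2 and 4).

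- **Unknown error locations.** If risky steps occur at unknown, path-dependent positions, a quasi-polynomial budget suffices and a polynomial one does not (Theorem 5).

## 2 Preliminaries

**Problem Setting and Decoding.** Fix a prompt and omit it from the notation. The reference policy $\pi$ generates $y\in\mathcal A^L$ autoregressively, where $\mathcal A$ is finite. We view prefixes as nodes of a tree and ignore those of probability zero. We write $s\preceq s'$ if $s$ is a prefix of $s'$. For a set $G$ of prefixes, $\pi(G\mid s)$ is the probability that the one-token extension of $s$ lies in $G$.

Each complete response has an observable answer $\mathrm{ans}(y)$. One unknown answer $z^\star$ is correct, and $r^\star(y)=\mathbf 1\{\mathrm{ans}(y)=z^\star\}$. Let $V_z(s)$ be the probability that a continuation of $s$ has answer $z$, and let $V=V_{z^\star}$.

**Goal and Evaluation.** An algorithm outputs at most $k$ answers. Its regret $\mathrm{Reg}_k$ is the probability that none of them is $z^\star$. Our algorithms only output answers of sampled responses, so $\mathrm{Reg}=\mathrm{Reg}_1$ is the usual regret for $r^\star$.

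**Computational Complexity.** A *rollout* samples a continuation of a chosen prefix and reveals its answer. We count rollouts, each of which costs at most $L$ token-level policy queries. An algorithm is *sequence-level* if all its rollouts start from the empty prefix. Budgets must be finite and independent of $|\mathcal A|$. Our upper bounds use no logits. Our lower bounds use the uniform policy, so they also hold with logits.

**Coverage Coefficients.** We use the token-level coverage of He et al., but allow the correct policy to be stochastic.

**Definition 1 (Coverage profile).** An instance has profile $(C_1,\dots,C_L)\in[1,\infty)^L$ if there is a set $G$ of *valid* prefixes such that:

- the empty prefix is valid;
- every valid complete response is correct;
- $\pi(G\mid s)\ge1/C_t$ for every valid $s$ of length $t-1$.

Equivalently, some always-correct policy $\pi^\star$ satisfies $\pi^\star(\cdot\mid s)\le C_t\,\pi(\cdot\mid s)$ at each length-$(t-1)$ prefix it reaches. Given $\pi^\star$, take $G$ to be the prefixes it reaches. Given $G$, condition each step of $\pi$ on remaining in $G$.

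Write $\overline C_{\le t}=\prod_{u\le t}C_u$, $\overline C_{>t}=\prod_{u>t}C_u$ and $\overline C=\overline C_{\le L}$. Every valid prefix $s$ of length $t$ has $V(s)\ge1/\overline C_{>t}$.

**Definition 2 (Nested coverage and margin).** Set $n_L=1$ and $n_{t-1}=\lfloor C_tn_t\rfloor$. Define
$$\underline C=n_0,\qquad \gamma=\min_{t\in[L]}\Big(\frac1{C_t}-\frac{n_t}{n_{t-1}+1}\Big)>0.$$

We have $\underline C=1$ exactly when every $C_t<2$. In that case $\gamma=\min_t1/C_t-1/2$.

## 3 Algorithm

**Sequence-Level Methods.** No rule for weighting or filtering independent complete responses can use the individual coefficients $C_t$. In the worst case only their product matters.

**Theorem 1.** For every profile and every $k$, the minimax value of $\mathrm{Reg}_k$ over sequence-level algorithms is $1-\min\{1,k/\lfloor\overline C\rfloor\}$.

The proof is in Appendix A.

**Tree-Vote and Tree-Duel.** Both of our algorithms sample a tree and pass short lists of answers toward its root. They first merge consecutive steps of small coverage into blocks (Lemma 1), and then treat each block as one token.

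> **Algorithm 1: Tree-Vote and Tree-Duel**
>
> **Input:** list sizes $n_t$, and widths $1=w_0,w_1,\dots,w_L$, each dividing the next.
>
> 1. For $t=1,\dots,L$, draw $w_t/w_{t-1}$ independent children of each node at depth $t-1$. Repeated draws are separate nodes.
> 2. Give each leaf $y$ the list $\{\mathrm{ans}(y)\}$.
> 3. For $t=L-1,\dots,0$ and each node $s$ at depth $t$, let $S$ be the union of its children's lists. Reduce $S$ to at most $n_t$ answers as follows.
>    - **Tree-Vote:** keep the $n_t$ answers that occur in the most child lists.
>    - **Tree-Duel:** while $|S|>n_t$, choose $S'\subseteq S$ of size $n_t+1$ and delete $\mathrm{Eliminate}(s,S')$ from $S$.
> 4. Output the root's list.

Tree-Vote is a list version of recursive majority. It is expensive because the correct answer must occur in many lists at every level. Tree-Duel only needs the correct answer to occur once, at the end of a valid path. The following subroutine protects it on the way up.

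> **Algorithm 2: $\mathrm{Eliminate}(s,S)$**, where $|s|=t$ and $|S|=n_t+1$
>
> 1. If $t=L$, return an element of $S$ other than $\mathrm{ans}(s)$.
> 2. Draw $N$ children of $s$ and $R_{t+1}$ rollouts from each. Let $\widehat V_z(u)$ be the frequency of answer $z$ among the rollouts from child $u$.
> 3. Each $z\in S$ marks the $\lfloor Nn_{t+1}/(n_t+1)\rfloor+1$ children with the largest $\widehat V_z$.
> 4. Choose a child $u$ and a set $S'\subseteq S$ of $n_{t+1}+1$ answers that all marked $u$.
> 5. Return $\mathrm{Eliminate}(u,S')$.

There are more than $Nn_{t+1}$ marks, so Line 4 is always possible.

When $\underline C=1$, two answers each mark a majority of the children, and the walk moves to a child marked by both. If one answer is correct and ranks valid steps above invalid ones, the walk stays valid and ends at that answer. The algorithm does not need to know which of the two rankings is the useful one.

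## 4 Regret Analysis

### 4.1 Technical Assumptions

Tree-Vote needs only Definition 1. Tree-Duel also needs errors to lower the probability of success.

**Assumption 1 (Separation).** For some $\lambda\in(0,1]$, every valid $s$ and invalid $s'$ of the same length $t$ satisfy
$$\sqrt{V(s)}-\sqrt{V(s')}\ge\lambda\big/\sqrt{\overline C_{>t}}.$$

We call errors *irreversible* if $V=0$ on invalid prefixes. In that case $\lambda=1$. This includes every instance with a unique correct response. More generally, $\lambda$ is a constant if invalid prefixes have at most half the success probability of valid ones of the same length. The assumption does not constrain token likelihoods or the distribution of wrong answers.

### 4.2 Regret Upper Bound

**Theorem 2 (Exact minimax regret).** For every profile and every $k$, the minimax value of $\mathrm{Reg}_k$ over all algorithms is
$$1-\min\{1,k/\underline C\}.$$
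For $\delta\in(0,1)$, Tree-Vote returns at most $\underline C$ answers that include $z^\star$ with probability at least $1-\delta$. It uses $\gamma^{-O(1+\underline C\log\overline C)}\log(2/\delta)$ rollouts.

Thus token-level coverage identifies the correct answer exactly when every $C_t<2$. In general, $\underline C$ is the number of candidates left for a verifier to check. Our main algorithmic result reduces the budget to nearly linear.

**Theorem 3 (Budget of Tree-Duel).** Under Assumption 1, Tree-Duel returns at most $\underline C$ answers that include $z^\star$ with probability at least $1-\delta$. Its number of rollouts is
$$O\!\left(\frac{\overline C}{\lambda^2}\cdot\frac{\underline C^{4}}{\gamma^2}\,\log^6\frac{\overline C}{\gamma\delta}\right).$$

**Proof sketch.** A tree with roughly $\overline C_{\le t}$ nodes at depth $t$ contains a valid path with high probability. Each node passes at most $\underline C$ answers to its parent. Eliminating one of them costs roughly $\overline C_{>t}/\lambda^2$ rollouts, and almost never removes $z^\star$ when the parent is valid. Near the leaves there are many cheap eliminations, and near the root there are few expensive ones. Every depth costs about $\overline C_{\le t}\overline C_{>t}/\lambda^2=\overline C/\lambda^2$. Appendix B proves Theorems 2 and 3.

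**Corollary 1.** Fix $\gamma>0$. Suppose errors are irreversible and $1/C_t\ge1/2+\gamma$ for all $t$. Then regret $\delta$ is achievable without a verifier using $O(\overline C\log^6(2\overline C/\delta))$ rollouts.

### 4.3 Comparison with Other Test-time Methods

The table assumes $1/C_t\ge1/2+\gamma$ for a fixed $\gamma$.

| Method | Additional requirement | Limiting regret guarantee | Budget |
|---|---|---|---|
| Best-of-$N$ | perfect verifier | $0$ | $\widetilde O(\overline C)$ rollouts |
| Best-of-Majority | reward model, exact on correct responses | $O\big(\sqrt{\overline C\epsilon_{\rm RM}^2}\big)$ | $\widetilde O(\overline C)$ rollouts |
| Self-consistent CF-Beam | prefix competitiveness | $0$ | polynomial in $L$ and the inverse gap |
| Best sequence-level rule | none | $1-1/\lfloor\overline C\rfloor$ | unrestricted |
| **Tree-Vote** | none | $0$ | $\widetilde O(\overline C^{O(1)})$ rollouts |
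| **Tree-Duel** | irreversible errors | $0$ | $\widetilde O(\overline C)$ rollouts |

Tree-Duel removes the reward-model term at nearly the budget of Best-of-Majority. CF-Beam is much cheaper when prefix competitiveness holds. Without that condition, the next theorem shows that every algorithm must pay for $\overline C$.

### 4.4 Budget Lower Bound

**Theorem 4.** Fix $C\in(1,2)$ and let $C_t=C$ for all $t$, so that $\overline C=C^L$ and $\gamma=1/C-1/2$. Consider algorithms with regret at most $1/3$.

(i) For irreversible errors, at least $2\overline C/3$ rollouts are necessary, even if each rollout reveals its true reward.

(ii) Under Assumption 1 and without a verifier, at least
$$c\,\min\{\overline C/\lambda^2,\ (2\gamma)^{-2L}\}$$
rollouts are necessary, where $c>0$ depends only on $C$.

The proof is in Appendix C. For fixed $C$, Theorem 3 is therefore optimal up to logarithms whenever the first term in the minimum is the smaller one.

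Without separation, the lower bound is $c(2\gamma)^{-2L}$. Since $2\gamma=2/C-1\le C^{-2}$ and $C<2$, this is at least
$$c\,\overline C^{\,\max\{4,\ 2\log_2(1/(2\gamma))\}}.$$
Together with Theorem 2, it shows that the optimal exponent of $\overline C$ for arbitrary errors is $\Theta(\log(1/\gamma))$. In the worst case, a model's ability to recover from errors makes its correct answer harder to recognize.

### 4.5 Extension to Unknown Error Locations

A profile bounds the risk at each depth over all valid prefixes. This is wasteful if each trajectory has only a few risky steps whose positions vary.

Suppose instead that $g(s):=\pi(G\mid s)\ge1/2+\gamma$ at every incomplete valid prefix. Let $\overline C_{\rm path}$ be the maximum of $\prod_{t<L}1/g(y_{1:t})$ over responses $y$ all of whose prefixes are valid. Say that the instance has *at most $K$ critical steps* if $g\ge2/3$ and each such response has at most $K$ prefixes with $g<1$. We assume nothing about behavior after an error.

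**Theorem 5.** The following hold without a verifier.

(i) Given $\gamma$ and $\overline C_{\rm path}$, regret $1/3$ is achievable with $(L/\gamma)^{O(1+\gamma^{-1}\log\overline C_{\rm path})}$ rollouts.

(ii) Let $K\ge2$, and let $L/K$ exceed a sufficiently large absolute constant. On instances with at most $K$ critical steps, the optimal number of rollouts for regret $1/3$ lies between
$$(\log(L/K))^{\Omega(K)}\qquad\text{and}\qquad(K\log L)^{O(K)}.$$

For $K\le(\log L)^{O(1)}$, both bounds are $(\log L)^{\Theta(K)}$. A perfect verifier reduces the cost to $O((3/2)^K)$. Taking $K=\lceil\log L\rceil$ shows that no verifier-free budget is polynomial in $L$ and $\overline C_{\rm path}$.

The upper bounds test two rival claims of the form "this answer can be reached with at most this much risk." Each recursive call lowers the risk allowed to one claim. The lower bound hides pairs of critical steps that carry no information unless the algorithm branches exactly between them. Appendix D gives the proofs.

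## 5 Related Works

**Test-time guarantees.** Huang et al. [2025] and Di et al. [2025] analyze selection with imperfect outcome rewards. Rohatgi et al. [2025] and Golowich et al. [2026] use action-level coverage together with a process reward model. Chen et al. [2024] and Sunkaraneni et al. [2026] analyze tournaments that assume a better-than-chance comparator or critic. Eliminate constructs its comparator from rollouts. Step-level voting [Meyerson et al., 2025] requires correct steps to be recognizable as equal. Rege [2026] separates chosen-prefix from sequence-level access for post-training.

The closest verifier-free result besides He et al. [2026] is by Iwase et al. [2026]. They regenerate from a truncated response, and assume that correct and wrong answers are reproduced at rates $r_C>r_W$. For two answers, they prove recovery when the correct one has probability above $r_W/(r_C+r_W)$. Our results allow a wrong answer to be both exponentially more frequent and more reproducible. To our knowledge, neither the minimax value $1/\underline C$ nor the budgets in Theorems 3 and 5 were previously known.

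**Techniques.** Restoring reliability by repeated majority goes back to von Neumann [1956]. Mossel [1998] analyzed recursive majority on trees, and Moitra et al. [2016] established its robustness to adversaries. The case $\underline C=1$ of Tree-Vote is this classical method. Theorem 4(ii) is a version, for adaptive queries, of the Kesten–Stigum-type information bound of Evans et al. [2000]. Our valid-path argument is the second-moment method for tree percolation [Lyons, 1992]. Eliminate draws on rollout-based step values [Wang et al., 2024] and the two-sided structure of debate [Irving et al., 2018], but has no reference answer or judge. Arbuzov et al. [2025] argue that LLM errors concentrate at a few tokens, which motivates Section 4.5.

## 6 Conclusion and Limitations

Branching changes which answers can be identified without a verifier: it replaces the product of the coverage coefficients by their nested floor. When valid steps form a majority by a fixed margin and errors are irreversible, recognizing the correct answer costs little more than generating it once.

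Our guarantees require the coverage condition at every valid prefix, known bounds on the parameters, and exact comparison of answers. The logarithmic factors are large, and we report no experiments. The lower bounds use large vocabularies. The exact exponent for arbitrary errors remains open, as does whether the $\log L$ base in Theorem 5(ii) extends to the general setting of Theorem 5(i).

## Appendix A. Proof of Theorem 1

**Convention for hard instances.** The policy is uniform, and an algorithm with $q$ rollouts reads the answers of at most $q$ leaves. We describe random instances by a top-down process that marks each child independently with some probability $p$.

To satisfy Definition 1 exactly, mark a uniformly random set of $\lceil p|\mathcal A|\rceil$ children instead. At most $qL$ marks need to be revealed during a run. Given the previous ones, each has probability $p+O(q/|\mathcal A|)$. The two versions therefore give the same transcript law up to $o(1)$ in total variation as $|\mathcal A|\to\infty$. We calculate with independent marks.

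**Proof of Theorem 1.** Let $M=\lfloor\overline C\rfloor$. The correct answer has probability at least $1/\overline C>1/(M+1)$. With enough samples, its empirical frequency exceeds $1/(M+1)$ with probability arbitrarily close to one. At most $M$ answers have such a frequency. Output a uniformly random $k$ of them, or all of them if there are fewer. This gives the upper bound.

For the lower bound, assume $M\ge2$ and choose $g_t\in[1/C_t,1]$ with $\prod_tg_t=1/M$. Draw $z^\star$ uniformly from $[M]$. At depth $t$, each child of a valid prefix is valid with probability $g_t$. Children of invalid prefixes are invalid. Valid leaves answer $z^\star$, and invalid leaves receive independent uniform answers from $[M]\setminus\{z^\star\}$.

With probability $1-o(1)$, the sampled responses have distinct first tokens. Their answers are then independent and uniform on $[M]$, whatever $z^\star$ is. The success probability is at most $k/M+o(1)$. ∎

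## Appendix B. Regret Upper Bound: Proofs of Theorems 2 and 3

### B.1 Technical Lemmas: Merging and Elimination

**Lemma 1 (Merging steps).** The steps can be partitioned into $O(1+\underline C\log\overline C)$ consecutive blocks with the following property. Give each block the product of its coefficients and treat it as a token. Then $\overline C$, the values $n_t$ at block boundaries, and Assumption 1 are preserved, and the margin is at least $\gamma/2$.

*Proof.* Since $1/C_1\le n_1/n_0$ and $n_1\le n_0$, we have $\gamma\le1/(\underline C+1)$.

Put $\eta=1/(8(\underline C+1))$. Each step with $C_t>1+\eta$ forms its own block. Partition each remaining run of steps greedily, closing a block when its product exceeds $1+\eta$ or the run ends.

At most $\log\overline C/\log(1+\eta)$ blocks have product above $1+\eta$. Every other block is either last or followed by one of these. This bounds the number of blocks.

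A greedily formed block has product $D\le(1+\eta)^2\le1+3\eta$. Hence $\lfloor Dn\rfloor=n$ for every positive integer $n\le\underline C$, and the same holds for each step in the block. Its margin is
$$\frac1D-\frac n{n+1}\ge\frac1{\underline C+1}-2\eta\ge\frac\gamma2 .$$
Assumption 1 is unchanged at block boundaries. ∎

In the two upper bounds we may therefore assume $L=O(1+\underline C\log\overline C)$, after replacing $\gamma$ by $\gamma/2$.

**Lemma 2 (Safe elimination).** Suppose Assumption 1 holds and $\beta\in(0,1)$. Set
$$N=\lceil\gamma^{-2}\log(2L/\beta)\rceil,\qquad R_t=\lceil4\lambda^{-2}\overline C_{>t}\log(4NL/\beta)\rceil .$$
If $s$ is valid, then $\mathrm{Eliminate}(s,S)$ returns $z^\star$ with probability at most $\beta$.

*Proof.* Once $z^\star$ is absent from the current set, it cannot be returned. It suffices to show that the walk stays valid while $z^\star$ remains in the set, because at a valid leaf the procedure does not return $z^\star$.

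Consider a valid prefix at depth $t<L$. Each child is valid with probability at least $n_{t+1}/(n_t+1)+\gamma$. By Hoeffding's inequality, more than $Nn_{t+1}/(n_t+1)$ children are valid, except with probability $e^{-2N\gamma^2}\le\beta/(2L)$.

The binary relative entropy satisfies $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$. The Chernoff bound therefore gives
$$\Pr\Big(\big|\sqrt{\widehat V}-\sqrt V\big|\ge\varepsilon\Big)\le2e^{-R\varepsilon^2}$$
for an estimate from $R$ rollouts. Apply it to each child with $\varepsilon=\lambda/(2\sqrt{\overline C_{>t+1}})$. Except with probability $\beta/(2L)$, every valid child has strictly larger $\widehat V_{z^\star}$ than every invalid child.

On these two events, $z^\star$ marks only valid children. It remains in the set only if it marked the chosen child. A union bound over depths completes the proof. ∎

### B.2 Proof of Theorem 2

**Upper bound.** Give each non-root internal node $N=\lceil2\gamma^{-2}\log(2/\gamma)\rceil$ children. We show by backward induction that the list at a valid non-root node misses $z^\star$ with probability at most $\gamma/2$. This holds at the leaves.

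At a valid node of depth $t-1$, the child lists independently contain $z^\star$ with probability at least
$$\frac{1-\gamma/2}{C_t}\ge\frac{n_t}{n_{t-1}+1}+\frac\gamma2 .$$
Except with probability $e^{-N\gamma^2/2}\le\gamma/2$, the count of $z^\star$ therefore exceeds $Nn_t/(n_{t-1}+1)$. All counts sum to at most $Nn_t$, so at most $n_{t-1}$ answers exceed this threshold. Hence $z^\star$ is kept.

At the root use $\lceil2\gamma^{-2}\log(2/\delta)\rceil$ children, which gives failure probability at most $\delta$. Lemma 1 bounds the size of the tree as claimed. A uniformly random sublist of size at most $k$, taken as large as possible, succeeds with probability at least $(1-\delta)\min\{1,k/\underline C\}$.

**Lower bound.** Take a uniform policy with $|\mathcal A|$ divisible by every $\binom{n_{t-1}}{n_t}$. Label the root with the set $[n_0]$. Label the children of a depth-$(t-1)$ node with the $n_t$-element subsets of its label, using each equally often. The answer at a leaf is the single element of its label.

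For any $z\in[n_0]$, declare valid the nodes whose label contains $z$. A fraction $n_t/n_{t-1}\ge1/C_t$ of the children of such a node are valid. Thus the same policy and answer map satisfy Definition 1 for all $\underline C$ choices of $z^\star$. The algorithm's output law is the same for all of them, so one is output with probability at most $k/\underline C$. ∎

### B.3 Proof of Theorem 3

Let $J=\lceil\log(2/\delta)\rceil$. For $t\ge1$, let $w_t'$ be the least power of two that is at least $4L\overline C_{\le t}$, and put $w_t=Jw_t'$. The sampled tree consists of $J$ independent trees of widths $w'_t$, joined at the root. Run Eliminate with $\beta=\delta/(2\underline CLw_L)$.

**Step 1: A valid path exists.** Below a valid node $s$ of depth $t-1$, open an edge with probability $1/(C_t\pi(G\mid s))$ if the child is valid, and keep it closed otherwise. Below an invalid node, open each edge with probability $1/C_t$. Edges into depth $t$ are then independently open with probability $1/C_t$, and every open path from the root is valid.

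Let $X$ count the leaves joined to the root by open paths in one of the $J$ trees. Two leaves whose last common ancestor has depth $t$ are both counted with probability $\overline C_{\le t}/\overline C^2$. For $t\ge1$, at most a fraction $1/w_t'$ of ordered pairs of leaves have this form. Therefore
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le1+\sum_{t=1}^L\frac{\overline C_{\le t}}{w_t'}\le\frac54 .$$
It follows that $\Pr(X>0)\ge4/5$. The whole tree contains a valid root-to-leaf path except with probability $5^{-J}\le\delta/2$.

**Step 2: The correct answer reaches the root.** Condition on the tree and fix a valid path. Its leaf holds $z^\star$. At most $\underline CLw_L$ eliminations are run at its nodes, each with fresh samples. By Lemma 2, none removes $z^\star$ except with probability $\delta/2$.

**Step 3: Budget.** At most $\underline Cw_{t+1}$ eliminations start at depth $t$. Each uses at most $2NLR_{t+1}$ rollouts, since $R_t$ is nonincreasing.

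Let $\ell=\log(\overline C/(\gamma\delta))$. Then $J=O(\ell)$, $N=O(\ell/\gamma^2)$ and $w_tR_t=O(L\overline C\ell^2/\lambda^2)$. The total, including the cost of growing the tree, is
$$O\big(\underline C\,L^3\,\overline C\,\ell^3/(\gamma^2\lambda^2)\big).$$
Substituting $L=O(\underline C\ell)$ proves the theorem. ∎

## Appendix C. Budget Lower Bound: Proof of Theorem 4

### C.1 Technical Lemma: Information from Adaptive Queries

In the *broadcast process* with parameter $\theta\in(0,1)$, the root has a sign $\sigma\in\{+,-\}$. Each child independently keeps its parent's sign with probability $(1+\theta)/2$.

**Lemma 3.** Suppose a deterministic algorithm adaptively queries leaf signs in a broadcast tree of depth $h\ge1$. Let $P_\sigma$ be its transcript law under root sign $\sigma$, and let $Q$ be its number of queries. Then
$$\mathrm{KL}(P_\sigma\|P_{-\sigma})\le I_h\,\mathbb E_\sigma Q,\qquad I_h=2\theta^{2h-1}\operatorname{artanh}\theta .$$

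*Proof.* For distributions $P_\pm$ with a common finite support, put $M_\pm=\frac{1+\theta}2P_\pm+\frac{1-\theta}2P_\mp$. We first show that
$$\mathrm{KL}(M_+\|M_-)\le\theta^2\Big[\tfrac{1+\theta}2\mathrm{KL}(P_+\|P_-)+\tfrac{1-\theta}2\mathrm{KL}(P_-\|P_+)\Big].\tag{1}$$
Write $P_\pm=(1\pm X)\nu$ with $\nu=(P_++P_-)/2$. Then $|X|<1$ and $\mathbb E_\nu X=0$. The left and right sides of (1) are
$$2\,\mathbb E_\nu[(1+\theta X)\operatorname{artanh}(\theta X)]\qquad\text{and}\qquad2\theta^2\,\mathbb E_\nu[(\theta+X)\operatorname{artanh}X].$$
Expanding in power series, the right side minus the left equals
$$2\theta^2\,\mathbb E_\nu\sum_{j\ge1}(1-\theta^{2j})X^{2j+2}\Big(\frac1{2j+1}+\frac{\theta X}{2j+3}\Big)\ge0 .$$

Now use induction on $h$. For $h=1$ the leaves are independent, and each new query contributes divergence $I_1$.

For $h>1$, write the transcript as $(\tau_a)_a$, where $\tau_a$ is the partial assignment read below child $a$ of the root. These subtrees are independent given $\sigma$. The log-likelihood ratio is therefore a sum of one term for each $\tau_a$.

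Fix $a$ and condition on all leaf signs outside its subtree. Then $\tau_a$ is the transcript of a deterministic algorithm on a tree of depth $h-1$. Its laws under the two root signs are the mixtures in (1). By (1) and the induction hypothesis, the conditional expectation of its term under $\sigma$ is at most $\theta^2I_{h-1}$ times the conditional expected number of queries below $a$. Average over the conditioning and sum over $a$. ∎

### C.2 Proof of Theorem 4

**(i)** Draw $z^\star$ uniformly from $[M]$. Each child of a valid node is valid with probability $1/C$, and children of invalid nodes are invalid. Valid leaves answer $z^\star$, and invalid leaves answer $0$.

Fix the algorithm's randomness. Until it finds a valid leaf, it follows one fixed sequence of $q$ queries, ending in one fixed output. Its success probability is therefore at most $q/\overline C+1/M+o(1)$. Let $M$ and $|\mathcal A|$ tend to infinity.

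**(ii)** For $\lambda>1/\sqrt2$, part (i) suffices. Otherwise use the broadcast process with
$$\theta=\max\{2\gamma,\ (\sqrt2\lambda)^{1/L}C^{-1/2}\}\le C^{-1/2}.$$
Answers are leaf signs, and $z^\star$ is the root sign. A prefix is valid if it has the root's sign. Definition 1 holds because $(1+\theta)/2\ge1/C$.

At depth $t$, valid and invalid prefixes have values $(1\pm\theta^{L-t})/2$. Their square roots differ by at least
$$\theta^{L-t}/\sqrt2\ge\lambda C^{-(L-t)/2}.$$
Thus Assumption 1 holds. Rounding up the number of children that keep their sign only increases this difference.

Regret at most $1/3$ under both signs requires total variation at least $1/3$ between the transcript laws. By Pinsker's inequality, their divergence is at least $2/9$. Lemma 3, averaged over the algorithm's randomness, gives
$$q\ge\frac{\theta}{9\operatorname{artanh}\theta}\,\theta^{-2L}.$$
The first factor is bounded below in terms of $C$, and $\theta^{-2L}=\min\{(2\gamma)^{-2L},\ \overline C/(2\lambda^2)\}$. ∎

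## Appendix D. Proof of Theorem 5

### D.1 Reduction to Tests with Two Risk Budgets

Conditioning each step on validity shows that a rollout is correct with probability at least $1/\overline C_{\rm path}$. So $O(\overline C_{\rm path})$ rollouts include $z^\star$ with probability at least $9/10$. In part (ii), $\overline C_{\rm path}\le(3/2)^K$.

For each candidate answer $z$, label a leaf $+$ if its answer is $z$ and $-$ otherwise. All valid leaves have the same label, which is $+$ exactly when $z=z^\star$. It suffices to determine this label with probability $3/4$, and then amplify for each candidate.

In each part we define sets of prefixes $\mathcal G_i^+$ and $\mathcal G_i^-$. They increase with $i$ and are empty for $i<0$. The root lies in a set of known index whose sign is the true label. Sets of opposite signs are disjoint by backward induction, since two majorities of children intersect.

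We construct a test $D_{i,j}$ that, with probability at least $3/4$, returns $+$ on $\mathcal G_i^+$ and $-$ on $\mathcal G_j^-$. Its output elsewhere is unrestricted. At a leaf it returns the label. At an internal node it returns $-$ if $i<0$, and $+$ if $j<0$.

When constructing $D_{i,j}$ for $i,j\ge0$, say that a prefix $u$ has

- a *positive $\ell$-signal* if $D_{i-\ell,j}(u)=+$;
- a *negative $\ell$-signal* if $D_{i,j-\ell}(u)=-$.

We may treat these lower tests as fixed functions that never err on their specified sets. Indeed, suppose at most $Q$ calls are made. Assign each node and pair of indices an independent seed for a majority of $O(\log Q)$ runs, so that its error probability is at most $1/(100Q)$. Correct all errors in the resulting functions. The runs with the original and corrected functions agree except with probability $1/100$, because each newly queried seed is fresh.

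With corrected functions, the following holds, together with its mirror image for the other sign:
$$\text{nodes of }\mathcal G_i^+\text{ have no negative signal, and nodes of }\mathcal G^+_{i-\ell}\text{ have a positive }\ell\text{-signal.}\tag{2}$$
Every leaf has a signal at every level. By symmetry we only analyze inputs $s\in\mathcal G_i^+$.

### D.2 Proof of Part (i)

Define $G^\sigma(x)$ by backward induction. It is empty for $x<0$. For $x\ge0$ it contains the leaves labelled $\sigma$. It also contains each internal $s$ for which some $r\ge0$ satisfies
$$\pi(G^\sigma(x-r)\mid s)\ge e^{-r}\ge1/2+\gamma .$$
The root lies in $G^\sigma(\log\overline C_{\rm path})$ for the true label $\sigma$. Put $\eta=\gamma/2$ and $\mathcal G_i^\sigma=G^\sigma(i\eta)$.

One trial of $D_{i,j}(s)$ draws a rollout from $s$ and votes for the sign of the first $1$-signal along it. Ties are broken arbitrarily.

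To analyze a trial, start with budget $x=i\eta$. At a node in $G^+(x)$, fix a witness $r$ and spend it. Call the step successful if the child lies in $G^+(x-r)$. Stop at a failure, at a leaf, or when the total spent reaches $\eta$.

The process $\mathbf 1\{\text{no failure}\}\,e^{\text{total spent}}$ is a submartingale that starts at $1$. At stopping it is at most $e^\eta/(1/2+\gamma)$. So no failure occurs with probability at least
$$e^{-\eta}(1/2+\gamma)\ge1/2+\gamma/2 .$$
In that event all nodes visited so far lie in $\mathcal G_i^+$, and the last is a positive leaf or lies in $\mathcal G_{i-1}^+$. By (2), the vote is correct.

A majority of $O(\gamma^{-2})$ trials implements $D_{i,j}$ with $\mathrm{poly}(L/\gamma)$ calls to tests of smaller index sum. The recursion has depth $O(1+\gamma^{-1}\log\overline C_{\rm path})$. ∎

### D.3 Upper Bound in Part (ii)

For $i\ge0$, now let $\mathcal G_i^\sigma$ consist of the leaves labelled $\sigma$ and the internal $s$ with
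$$\pi(\mathcal G_i^\sigma\mid s)=1\qquad\text{or}\qquad\pi(\mathcal G_{i-1}^\sigma\mid s)\ge2/3 .$$
The root lies in $\mathcal G_K^\sigma$. We replace the scan over $L$ positions by a search. Plain binary search is insufficient, because signals can appear and disappear arbitrarily after an error.

Let $\Lambda=K\log L$. Set $\beta=c\Lambda^{-3}$ for a small absolute constant $c$, and $\rho=\beta^2/16$. For $1\le\ell\le K$, let $q_{\ell,h}(v)$ be the probability that the length-$h$ extension of $v$ has an $\ell$-signal.

**The test $D_{i,j}(s)$.** Maintain a state $(u,h,\ell,y)$, where $u\prec y$, $|y|=h$, and $y$ has an $\ell$-signal. Start from $(s,L,1,y)$ with $y$ a rollout from $s$. While $h-|u|\ge2$, put $h'=\lfloor(|u|+h)/2\rfloor$ and $q=q_{\ell,h}$, and do the following.

1. Consider each power of two $x\in[\beta^2\rho4^{-\ell-1},1/2]$. Use a sampling test that calls a prefix *high* if $q\ge2x$ and *low* if $q<x$. Note that $y$ is high. If $u$ is high, set $v_x=u$. Otherwise use binary search along $y$ to find a high prefix $v_x\succ u$ whose parent is low.

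2. For each $v_x$ of length below $h'$ and each $\ell'\le K$, run a sampling test that accepts if $q_{\ell',h'}(v_x)\ge2\rho4^{-\ell'}$ and rejects if $q_{\ell',h'}(v_x)<\rho4^{-\ell'}$.

3. If any test accepts, take the shortest accepted $v_x$ and a corresponding $\ell'$. By rejection sampling, draw a length-$h'$ extension $y'$ of $v_x$ conditioned on having an $\ell'$-signal. Move to $(v_x,h',\ell',y')$. If no test accepts, move to $(y_{1:h'},h,\ell,y)$.

After $O(\log L)$ rounds, $y$ is a child of $u$. Draw a sufficiently large constant number of children of $u$. If exactly one sign occurs as a $1$-signal in more than half of them, return that sign. Otherwise return the sign of an $\ell$-signal at $y$.

Each sampling test or rejection sampler at level $\ell$ is given $4^\ell\Lambda^{O(1)}$ draws. By Chernoff and union bounds, all of them succeed with probability at least $0.99$. We include this event in the success event below.

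**Step 1: Passing a critical step is detectable.** Call an internal node $v$ a *pivot* if $\pi(\mathcal G^+_{i-1}\mid v)\ge2/3$. Let $Z$ be the set of $v\succeq s$ such that no $w$ with $s\preceq w\prec v$ is a pivot. Then $Z\subseteq\mathcal G_i^+$. For $v\in Z$ with $|v|<h'$, let $e_{h'}(v)$ be the probability that its length-$h'$ extension lies outside $Z$.

Set $\phi(w)=\max\{2^\ell:\ell\ge1,\ w\in\mathcal G^+_{i-\ell}\}$, with $\phi(w)=0$ if this set is empty. By the definition of $\mathcal G^+$, the function $\phi$ is a submartingale along a rollout. Its mean over the children of a pivot is at least $4/3$. Hence (2) gives $e_{h'}(v)\le\sum_\ell2^\ell q_{\ell,h'}(v)$, and so
$$q_{\ell,h'}(v)\ge4^{-\ell}e_{h'}(v)\quad\text{for some }\ell\le K.\tag{3}$$

**Step 2: Conditioned paths are regular.** Suppose $y$ is drawn from $u_0\in Z$, conditioned on an $\ell$-signal at depth $h$. Write $q=q_{\ell,h}$, so that $q(u_0)\ge\rho4^{-\ell}$. The law $\mathbb Q$ of this path satisfies
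$$\mathbb Q(w\mid v)=\pi(w\mid v)\,q(w)/q(v)\qquad(v\preceq w).$$
While $y$ is retained, the midpoints $h'$ follow a sequence of $O(\log L)$ values determined by $|u_0|$ and $h$.

Let $\zeta$ be the first pivot on the path, if there is one. We claim that, except with probability $O(\beta(K+\log(1/\beta))\log L)$,
$$q(\zeta)\ge\beta q(u_0),\qquad q(v)\ge\beta q(\zeta)\quad\text{for }\zeta\preceq v\preceq y,\tag{4}$$
and, for each of those midpoints with $h'>|\zeta|$,
$$e_{h'}(v)\ge\frac{\beta\,q(v)}{2\,q(\zeta)}\quad\text{for }u_0\preceq v\preceq\zeta.\tag{5}$$

The first descendants of a node $w$ at which $q<\beta q(w)$ form an antichain. Their total probability under $\mathbb Q(\cdot\mid w)$ is therefore at most $\beta$. Applying this at $u_0$ and at $\zeta$ gives (4).

For (5), fix $h'$ and a power of two $x$. Let $F$ be the event that $\zeta$ exists, $|\zeta|<h'$ and $q(\zeta)\in(x,2x]$. For $v\in Z$ with $v\succeq u_0$ and $|v|<h'$, summing over the possible $\zeta$ gives
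$$\mathbb Q(F\mid v)\le2x\,e_{h'}(v)/q(v).$$
Stopping at the first $v$ with $\mathbb Q(F\mid v)<\beta$ shows that $F$ and the existence of such a $v$ occur together with probability at most $\beta$. Outside this event, (5) holds whenever $F$ does. By (4), only $O(K+\log(1/\beta))$ values of $x$ are needed. A union bound proves the claim.

Only $O(\log L)$ paths are drawn. For small $c$, every path drawn from a node of $Z$ satisfies (4) and (5), except with total probability $0.01$.

**Step 3: The current node stays in $Z$.** Suppose $u\in Z$ at the start of a round. The next $u$ is a prefix of $y_{1:h'}$, so there is nothing to prove if $y_{1:h'}\in Z$.

Otherwise $u\preceq\zeta$ and $|\zeta|<h'$. Choose a power of two $x\in(\beta q(\zeta)/4,\ \beta q(\zeta)/2]$. By (4), the algorithm considers this $x$, and every prefix from $\zeta$ onward is high. Hence $v_x\preceq\zeta$.

Since $q(v_x)\ge x$, (5) gives $e_{h'}(v_x)\ge\beta^2/8=2\rho$. By (3), a test at $v_x$ accepts. The shortest accepted node is therefore a prefix of $\zeta$, and lies in $Z$.

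**Step 4: Output and budget.** At the end, $u\in Z$. If $u$ is a pivot, its children have a positive $1$-signal with probability at least $2/3$ and a negative one with probability at most $1/3$. The final vote then returns $+$ with probability at least $0.99$. If $u$ is not a pivot, all its children lie in $\mathcal G_i^+$. None has a negative signal, so the output is again $+$. The total failure probability is below $1/4$.

Let $T_n\ge1$ bound the cost of the tests with $i+j\le n$, and set $T_n=1$ for $n<0$. Including amplification, for some $P=\Lambda^{O(1)}$,
$$T_n\le P\sum_{\ell=1}^K4^\ell\,T_{n-\ell}.$$
Induction gives $T_n\le4^{K+1}(16P)^{n+1}$ for $n\ge0$. Thus $T_{2K}=\Lambda^{O(K)}$. ∎

### D.4 Lower Bound in Part (ii)

Let $\mathsf R(f)$ denote randomized query complexity with error $1/3$. We use Corollary 1 of Gavinsky et al. [2019], combined with standard error reduction. It gives an absolute constant $c_0>0$ such that, for all partial Boolean functions $F$ and $f$,
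$$\mathsf R(F\circ f)\ge c_0\,\mathsf R(F)\sqrt{\mathsf R(f)}.\tag{6}$$
Here each input bit of $F$ is computed by a separate copy of $f$.

Take the uniform policy and the sets $\mathcal G_i^\sigma$ of Appendix D.3. Define a partial function $f$ on sign labelings of $\mathcal A^d$ by setting $f=\sigma$ when the root lies in $\mathcal G_2^\sigma$. We claim that $\mathsf R(f)=\Omega(\log d)$ for sufficiently large $|\mathcal A|$.

Draw $\sigma$ uniformly, and draw $J$ uniformly from $[d-1]$. Steps $J$ and $J+1$ each preserve validity with probability $1/\sqrt2>2/3$. All other steps preserve it surely, and invalid nodes have only invalid descendants. Label valid leaves $\sigma$ and the others $-\sigma$. Each leaf's label is then uniform.

A deterministic algorithm with $q$ queries has at most $2^q$ possible transcripts. Within one transcript, the longest common prefixes of pairs of distinct queried leaves have at most $q-1$ distinct lengths. Except with probability $q2^q/(d-1)$, the value $J$ is none of these lengths in any transcript.

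For such $J$, two queried leaves that share their first $J$ tokens also share the next token, and so have equal labels. Groups of leaves with different depth-$J$ ancestors have independent uniform labels. Every transcript is thus equally likely under both signs. Success probability $2/3$ requires $q2^q=\Omega(d)$, which proves the claim.

Finally, take $r=\lfloor K/2\rfloor$ and $d=\lfloor L/r\rfloor$. If the $r$-fold composition $f^{\circ r}$ has value $\sigma$ on a labeling of $\mathcal A^{rd}$, then the root lies in $\mathcal G_{2r}^\sigma$. Following the witnessing children down from the root gives a valid set with at most $2r\le K$ critical steps and correct answer $\sigma$. Pad to length $L$ with tokens that do not affect the answer.

An algorithm with regret $1/3$ therefore computes $f^{\circ r}$ with one query per rollout. By (6), it needs at least $(c_1\log d)^{r/2}$ rollouts for an absolute constant $c_1>0$. This is $(\log(L/K))^{\Omega(K)}$. ∎
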